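# On Terminal Embeddings That Exactly Preserve Nearest Neighbors in Finite Subsets and Submanifolds of $\mathbb R^N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $X\subset\mathbb R^N$ is compact with reach at least $\tau>0$, that its unit secants have Gaussian width $w$, and that it has a $\tau$-cover of size $\mathcal N$. For every $\epsilon\in(0,1)$ we construct $f:\mathbb R^N\to\mathbb R^m$, with $m\le C\epsilon^{-2}(w^2+\ln\mathcal N)$, such that
$$\|x-y\|\le\|f(x)-f(y)\|\le(1+\epsilon)\|x-y\|\quad\text{and}\quad \operatorname{dist}(f(y),f(X))=\operatorname{dist}(y,X)$$
for all $x\in X$ and $y\in\mathbb R^N$. A nearest neighbor found after compression is then a true nearest neighbor, for every query. For finite sets and for submanifolds, $m$ matches the bounds that Narayanan–Nelson and Iwen–Roach obtained for embeddings giving only approximate nearest neighbors. We also show that outer extensions of linear maps cannot in general preserve nearest neighbors, and that the term $\ln\mathcal N$ is necessary.

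## 1 Introduction

The Johnson–Lindenstrauss lemma [14] embeds any $n$ points of $\mathbb R^N$ into $O(\epsilon^{-2}\log n)$ dimensions with distortion $1+\epsilon$. Elkin, Filtser and Neiman [8] asked that distances from arbitrary points to the data be preserved too. After rescaling, a **terminal embedding** of $X\subset\mathbb R^N$ with distortion $\epsilon$ is a map $f:\mathbb R^N\to\mathbb R^m$ satisfying
$$\|x-y\|\le\|f(x)-f(y)\|\le(1+\epsilon)\|x-y\|\qquad\forall x\in X,\ y\in\mathbb R^N.\tag{1.1}$$
Building on [16], Narayanan and Nelson [18] achieved $m=O(\epsilon^{-2}\log n)$. Iwen and Roach [12] (see also [7]) treated arbitrary sets in terms of the Gaussian width of their unit secants, and submanifolds in particular. Subsequent work concerns fast evaluation [6], Hölder regularity [4], and time series [17].

Condition (1.1) only guarantees approximate nearest neighbors, as do the nearest-neighbor-preserving embeddings of Indyk and Naor [11]. Decreasing $\epsilon$ does not change this, since a query can be arbitrarily close to a tie. We ask whether the error can be removed altogether.

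**Definition 1.1.** A terminal embedding $f$ of a closed set $X$ is **exact** if $\operatorname{dist}(f(y),f(X))=\operatorname{dist}(y,X)$ for all $y\in\mathbb R^N$.

The set $f(X)$ is closed by (1.1). If $f$ is exact and $f(x)$ is a point of $f(X)$ nearest to $f(y)$, then
$$\|x-y\|\le\|f(x)-f(y)\|=\operatorname{dist}(y,X),\tag{1.2}$$
so $x$ is a true nearest neighbor of $y$. To our knowledge, such embeddings have not been considered before.

### 1.1 Lossless Compressive Classification and Projection onto Data Models

Our question comes from the experiments in [12, Section 5]. Different terminal extensions of a Gaussian matrix classify with different accuracies there, and the most nonlinear one tested comes close to uncompressed nearest neighbor classification. By (1.2), an exact embedding of the training set reproduces the uncompressed classifier, up to tie-breaking, for every labeling and every test point.

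Similarly, [12, Section 1.1] uses $f(y)$ to estimate the distance from $y$ to a manifold or to the sparse vectors. With an exact embedding, $f(y)$ determines both this distance and a best approximation. The decoding is stable: if $f(y)$ is perturbed by at most $r$, a nearest point $f(\hat x)$ of $f(X)$ still satisfies $\|y-\hat x\|\le\operatorname{dist}(y,X)+2r$.

As in [12, 18], evaluating $f(y)$ begins by finding a nearest point of $X$. Our results concern the geometry that compression can retain, and do not give a faster search algorithm.

### 1.2 The Main Result and a Sketch of the Argument

Let $\mathcal M\subset\mathbb R^N$ be a compact smooth $d$-dimensional submanifold, possibly with boundary, with finite reach. Let $\tau$ be the least of the reaches of $\mathcal M$ and of the components of $\partial\mathcal M$. Write $V$ for volume and $\omega_d$ for the volume of the unit $d$-ball. Following [12, 13], put $\beta_{\mathcal M}:=\alpha_{\mathcal M}^2+3^d\alpha_{\mathcal M}$, where
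$$\alpha_{\mathcal M}:=\frac{20V_{\mathcal M}}{\tau}+V_{\partial\mathcal M}\ \ (d=1),\qquad \alpha_{\mathcal M}:=\frac{V_{\mathcal M}}{\omega_d}\Big(\frac{41}\tau\Big)^d+\frac{V_{\partial\mathcal M}}{\omega_{d-1}}\Big(\frac{81}\tau\Big)^{d-1}\ \ (d\ge2).$$

**Theorem 1.1 (The Main Result).** *There is an absolute constant $C$ such that, for every $\epsilon\in(0,1)$, each of the following subsets of $\mathbb R^N$ has an exact terminal embedding into $\mathbb R^m$ with distortion $\epsilon$:*

1. *any set of $n\ge2$ points, with $m\le C\epsilon^{-2}\ln n$;*
2. *any submanifold $\mathcal M$ as above, with $m\le C\epsilon^{-2}(\ln\beta_{\mathcal M}+4d)$;*
3. *the set of $s$-sparse vectors, with $m\le C\epsilon^{-2}s\ln(eN/s)$.*

Up to the constant, these are the dimensions obtained without exactness in [18] and [12]. The first is optimal for $\epsilon\ge\min(n,N)^{-0.49}$, even for ordinary embeddings [15].

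On $X$, our map appends a few nonlinear coordinates to a Gaussian projection. A query uses them to make all of its errors nonnegative, with zero error at its nearest neighbor. For a finite set, one coordinate suffices, namely an optimal transport potential. On a manifold, competitors come arbitrarily close to the nearest neighbor, and we control them with a rough curve built from lacunary series.

Section 2 collects standard facts. Section 3 proves a general extension theorem and applies it to all compact sets of positive reach. Section 4 deduces Theorem 1.1, and Section 5 gives lower bounds.

## 2 Notation and Preliminaries

The letters $C,c$ denote positive absolute constants, which may change from line to line. The Euclidean norm is $\|\cdot\|$, with closed unit ball $\mathbb B^N$. The set $X$ always has at least two points, and its **unit secants** are
$$S_X:=\overline{\{(x-x')/\|x-x'\|: x\ne x'\in X\}}.$$
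We write $\mathcal N(X,r)$ for the least size of an $r$-cover of $X$ by points of $X$. For a bounded symmetric set $S$, put $\|q\|_S:=\sup_{v\in S}\langle q,v\rangle$.

### 2.1 Some Standard Gaussian Estimates

Let $g$ be a standard Gaussian vector with law $\gamma$, and let $G$ be an $m\times N$ matrix with independent standard Gaussian entries. The **Gaussian width** of $T$ is $w(T):=\mathbb E\sup_{v\in T}\langle g,v\rangle$. We use the following facts, for which see [23].

- A 1-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- If $T\subset r\mathbb B^N$ is finite, then $w(T)\le r\sqrt{2\ln|T|}$.
- (Sudakov) $\ln\mathcal N(T,r)\le Cw(T)^2/r^2$.
- (Chevet–Gordon) If $S\subset\mathbb B^N$, then $\mathbb E\sup_{v\in S}\|Gv\|\le\sqrt m+w(S)$.

In particular, with probability at least $0.98$,
$$\sup_{v\in S}\|Gv\|\le\sqrt m+w(S)+3.\tag{2.1}$$
Gordon's min-max comparison theorem [10] gives, for continuous $\sigma$ on the unit sphere,
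$$\mathbb E\min_{\|v\|=1}\big(\|Gv\|+\sigma(v)\big)\ge\sqrt m-1+\mathbb E\min_{\|v\|=1}\big(\langle g,v\rangle+\sigma(v)\big).\tag{2.2}$$

For a nonempty closed convex set $K$, put $\delta(K):=\mathbb E\operatorname{dist}(g,K)$. Jensen's inequality gives $\operatorname{dist}(0,K)\le\delta(K)$, and concentration gives
$$\mathbb P\{\operatorname{dist}(g,K)\le r\}\ge\alpha\quad\Longrightarrow\quad\delta(K)\le r+\sqrt{2\ln(1/\alpha)}.\tag{2.3}$$

### 2.2 Sets of Positive Reach

The **reach** of a closed set $X$ is the supremum of those $r$ for which every point at distance less than $r$ from $X$ has a unique nearest point in $X$. The tangent cone $\operatorname{Tan}(X,o)$ consists of the limits of sequences $\lambda_l(x_l-o)$ with $\lambda_l\ge0$ and $X\ni x_l\to o$.

**Theorem 2.1** (Federer [9, Theorem 4.8]). *Let $X$ have reach at least $1$. Then its tangent cones are closed and convex. If $\operatorname{dist}(y,X)<1$ and $z\in X$ is nearest to $y$, then $\langle y-z,a-z\rangle\le\frac12\|y-z\|\|a-z\|^2$ for all $a\in X$.*

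**Theorem 2.2** (Iwen, Schmidt and Tavakoli [13]; see [12, Theorem 2.1]). *For $\mathcal M$ as in Section 1.2, $w(S_{\mathcal M})\le8\sqrt2\sqrt{\ln\beta_{\mathcal M}+4d}$.*

## 3 The Main Exact Extension Results and Their Proofs

For $W\ge1$, call a pair $(S,\mathcal K)$ **$W$-admissible** if

- $S\subset\mathbb B^N$ is symmetric and $w(S)\le W$, and
- $\mathcal K$ is a family of at most $e^{W^2}$ closed convex sets $K\subset\mathbb R^N$, each with $\delta(K)\le W$.

Our first technical theorem says what is required of the nonlinear coordinates $H$.

**Theorem 3.1.** *Let $X\subset\mathbb R^N$ be closed, let $(S,\mathcal K)$ be $W$-admissible with $S_X\subset S$, let $H:X\to\mathbb R^k$ be 1-Lipschitz, and let $A\ge1$. Suppose that for each $o\in X$ there are $K\in\mathcal K$ and $p\in W\mathbb B^N$ with the following property. For every $q\in p+K$ with $\|q\|_S\le9W$, some $\nu\in AW\mathbb B^k$ satisfies*
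$$\langle q,x-o\rangle\le\langle\nu,H(x)-H(o)\rangle\qquad\forall x\in X.\tag{3.1}$$
*Then, for every $\epsilon\in(0,1)$, $X$ has an exact terminal embedding with distortion $\epsilon$ in dimension at most $CA^2W^2/\epsilon^2+k+1$.*

The proof is in Section 3.4. The second theorem follows by constructing such coordinates for any compact set of positive reach.

**Theorem 3.2.** *Let $X\subset\mathbb R^N$ be compact with reach at least $\tau\in(0,\infty)$, and let $\epsilon\in(0,1)$. Then $X$ has an exact terminal embedding with distortion $\epsilon$ in dimension at most*
$$C\epsilon^{-2}\big(w(S_X)^2+\ln\mathcal N(X,\tau)\big).$$

The proof is in Section 3.5.

### 3.1 Gaussian Matrices Can Place Their Errors in Any Large Convex Set

The convex hull distortion used in [12, 18] controls the size of the error $\Phi^Tz-u$ made in representing a direction $u$ by a vector $z$. We also need to control where this error lies. The argument is a form of Gordon's escape argument, as used in convex recovery [5].

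**Lemma 3.1.** *Let $(S,\mathcal K)$ be $W$-admissible, $\mu>0$, and $m=\lceil(\mu+10W)^2\rceil$. With probability at least $1/2$, the matrix $\Phi:=G/\mu$ has both of the following properties.*

1. *$\|\Phi v\|\le1+15W/\mu$ for all $v\in S$.*
2. *For all $K\in\mathcal K$, $p\in W\mathbb B^N$ and $u\in\mathbb B^N$, there are $z\in\mathbb B^m$ and $q\in p+K$ with $\|q\|_S\le9W$ and $\Phi^Tz=u+q/\mu$.*

*Proof.* Property 1 follows from (2.1), since $\sqrt m\le\mu+11W$.

Fix $K\in\mathcal K$. By Markov's inequality, both $\operatorname{dist}(g,K)\le4W$ and $\|g\|_S\le4W$ hold with probability at least $1/2$. On this event the point of $K$ nearest to $g$ has $\|\cdot\|_S\le8W$. So for large $R$, the compact convex set
$$K':=\{q\in K:\|q\|_S\le8W,\ \|q\|\le R\}$$
is within $4W$ of $g$ with probability at least $1/3$. By (2.3), $\delta(K')\le6W$.

Put $\sigma(v):=\max_{q\in K'}\langle-q,v\rangle$. For unit $v$ we have $\langle g,v\rangle+\sigma(v)\ge-\operatorname{dist}(g,K')$. By (2.2) and concentration,
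$$\min_{\|v\|=1}\big(\|Gv\|+\sigma(v)\big)\ge\sqrt m-9W\ge\mu+W$$
except with probability $e^{-2W^2}$. This holds for all $K\in\mathcal K$ except with probability $1/e$.

The function being minimized is the support function of the compact convex set $G^T\mathbb B^m-K'$. That set therefore contains $(\mu+W)\mathbb B^N$. Write $\mu u+p=G^Tz-q'$ with $z\in\mathbb B^m$ and $q'\in K'$, and take $q:=p+q'$. ∎

Our convex sets will come from semi-discrete optimal transport, where the existence of cells with prescribed masses is classical [2]. The passage from the mass of a cell to its distance from $g$ appears in [5] for normal cones of vertex-transitive polytopes.

**Lemma 3.2.** *For every $n$-point set $Y\subset\mathbb R^N$ there is a convex $\sqrt{2\ln n}$-Lipschitz function $\psi:\mathbb R^N\to\mathbb R$ such that each cell*
$$K_y:=\{q:\langle q,y'-y\rangle\le\psi(y')-\psi(y)\ \ \forall y'\in Y\},\qquad y\in Y,$$
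*satisfies $\delta(K_y)\le\sqrt{2\ln n}$.*

*Proof.* For $\psi\in\mathbb R^Y$ let
$$J(\psi):=\mathbb E\max_{y\in Y}\big(\langle g,y\rangle-\psi(y)\big)+\frac1n\sum_{y\in Y}\psi(y).$$
This function is continuous, unchanged by adding constants to $\psi$, and at least $\frac1n\sum_y\psi(y)-\min\psi$. It therefore has a minimizer. Ties in the maximum have probability zero, so $\partial J/\partial\psi(y)=1/n-\gamma(K_y)$. Hence every cell of the minimizer has measure $1/n$, and (2.3) bounds $\delta(K_y)$.

Choose $p_y\in K_y$ with $\|p_y\|\le\sqrt{2\ln n}$. The function $x\mapsto\max_y(\psi(y)+\langle p_y,x-y\rangle)$ agrees with $\psi$ on $Y$ and is the required extension. ∎

### 3.2 Tangent Approximations and Random Frequencies for Sets of Positive Reach

In this subsection $X$ is compact with reach at least $1$, and
$$W_0^2:=1+w(S_X)^2+\ln\mathcal N(X,1).$$
For $x\in X$, the set $X\cap(x+r\mathbb B^N)$ lies in $x+[0,r]S_X$, so its width is at most $rW_0$. By Sudakov's inequality it has an $r/2$-cover of size at most $e^{CW_0^2}$. Iterating gives
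$$\ln\mathcal N(X,2^{-j})\le C(1+j)W_0^2\qquad(j\ge0).\tag{3.2}$$

**Lemma 3.3.** *There is a symmetric set $S$, with $S_X\subset S\subset\mathbb B^N$ and $w(S)\le CW_0$, for which the following holds. If $o,x\in X$ and $\|x-o\|\le1$, then some $v\in\operatorname{Tan}(X,o)$ satisfies*
$$\langle q,x-o-v\rangle\le C\|q\|_S\|x-o\|^{3/2}\qquad\forall q\in\mathbb R^N.$$

*Proof.* Let
$$D_j:=\{a+b-2z:a,b,z\in X\}\cap4^{-j}\mathbb B^N,\qquad S:=S_X\cup\bigcup_{j\ge0}\pm2^{3j/2}D_j.$$
Round $a,b,z$ to a minimal $4^{-j}$-cover of $X$. This writes each element of $D_j$ as a sum of four vectors of $[0,4^{-j}]S_X$ and one of at most $\mathcal N(X,4^{-j})^3$ vectors of norm at most $5\cdot4^{-j}$. By (3.2),
$$\mathbb E\sup_{v\in D_j}|\langle g,v\rangle|\le C4^{-j}\sqrt{1+j}\,W_0.$$
Multiplying by $2^{3j/2}$ and summing gives $w(S)\le CW_0$.

Next let $a,b\in X$ with $t:=\|a-b\|\le1$. Let $z\in X$ be nearest to their midpoint, at distance $r\le t/2$ from it. Adding the inequalities of Theorem 2.1 for $a$ and $b$ gives $2r^2\le r(r^2+t^2/4)$, whence
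$$\|a+b-2z\|=2r\le t^2/2.\tag{3.3}$$

Now put $x_0:=x$, let $x_{l+1}\in X$ be nearest to $(o+x_l)/2$, and set $t_l:=\|x_l-o\|$. By (3.3),
$$t_{l+1}\le\tfrac12t_l(1+t_l/2)\le\tfrac34t_l.$$
Thus $\sum_l t_l\le4$, and so $t_l\le e^22^{-l}t_0$. The vector $\Delta_l:=o+x_l-2x_{l+1}$ has norm at most $t_l^2/2$, so it lies in $D_j$ whenever $t_l\le2^{-j}$. Consequently $\langle q,\Delta_l\rangle\le(2t_l)^{3/2}\|q\|_S$.

The vectors $v_l:=2^l(x_l-o)$ satisfy $v_l-v_{l+1}=2^l\Delta_l$. They therefore converge to some $v\in\operatorname{Tan}(X,o)$, and $x-o-v=\sum_l2^l\Delta_l$. Summing the bounds on $\langle q,\Delta_l\rangle$ finishes the proof. ∎

The next lemma reduces our problem to one variable, in the manner of random Fourier features [20]. We write $\operatorname{Av}$ for the average over $i=1,\dots,k$.

**Lemma 3.4.** *With $S$ as in Lemma 3.3, there are $k\le CW_0^2$ and $g_1,\dots,g_k\in\mathbb R^N$ such that*

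- *(a) $\operatorname{Av}\langle g_i,v\rangle^2\le4$ for all $v\in S$;*
- *(b) $\operatorname{Av}|\langle g_i,v\rangle|\ge1/2$ for all $v\in S_X$;*
- *(c) $\operatorname{Av}|\sin\langle g_i,x-x'\rangle|\ge c\min(\|x-x'\|,1)$ for all $x,x'\in X$.*

*Proof.* Take independent standard Gaussian vectors, with $k$ a large constant multiple of $W_0^2$. By (2.1), (a) holds with probability at least $0.9$. Symmetrization and contraction give
$$\mathbb E\sup_{v\in S_X}\Big|\operatorname{Av}|\langle g_i,v\rangle|-\sqrt{2/\pi}\Big|\le4w(S_X)/\sqrt k,$$
so (b) also holds with probability at least $0.9$.

If $\|v\|\ge1/32$, then
$$\mathbb E|\sin\langle g,v\rangle|\ge\mathbb E\sin^2\langle g,v\rangle\ge c_1:=\tfrac12(1-e^{-1/512}).$$
By (3.2), $X$ has a $c_1/16$-cover of size at most $e^{CW_0^2}$. By Hoeffding's inequality and a union bound, with probability at least $0.9$ the average in (c) is at least $c_1/2$ for all pairs of cover points at distance at least $1/32$.

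Fix vectors for which all three events occur, and let $t:=\|x-x'\|$. If $t\ge1/16$, round $x,x'$ to the cover. The rounded points are at least $1/32$ apart, and by (a) the average changes by at most $c_1/4$. If $t<1/16$, then (a), (b) and $|\theta-\sin\theta|\le\theta^2$ bound the average below by $t/2-4t^2\ge t/4$. ∎

### 3.3 A Lipschitz Curve That Is Sharply Exposed at Every Point

We must dominate the error $t^{3/2}$ of Lemma 3.3 by a linear functional of the extra coordinates, at every base point. Along a $C^2$ curve, a linear functional rises at most quadratically from its minimum. The following rough curve does better. Its construction borrows Assouad's splitting of scales into residue classes [1] and Bony's paraproduct [3].

**Lemma 3.5.** *There are an integer $D$ and a $2\pi$-periodic Lipschitz map $\Gamma:\mathbb R\to\mathbb R^D$ with the following property. For all $s,a\in\mathbb R$ and $b\ge0$, some $\nu\in\mathbb R^D$ with $\|\nu\|\le C(|a|+b)$ satisfies*
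$$\langle\nu,\Gamma(s+t)-\Gamma(s)\rangle\ge a\sin t+b|\sin t|^{3/2}\qquad\forall t\in\mathbb R.$$

*Proof.* Let $Q$ be a large integer, to be fixed below. All congruences are modulo $Q$. For $j,l\ge0$ put
$$U_j(s):=2^{-j/4}e^{-\mathrm i2^js},\qquad V_l(s):=2^{-5l/4}e^{\mathrm i2^ls},\qquad P:=\sum_{j<l,\ j\equiv l}U_jV_l.$$
The coordinates of $\Gamma$ are the real and imaginary parts of $e^{\mathrm is}$, of $P(s)$, and of $\sum_{l\equiv r}V_l(s)$ for $0\le r<Q$. The termwise derivatives of these series converge absolutely and uniformly, so $\Gamma$ is $C^1$.

Fix $s$ and define
$$\varphi(t):=\operatorname{Re}\Big[P(s+t)-\sum_{r=0}^{Q-1}\Big(\sum_{j\equiv r}U_j(s)\Big)\Big(\sum_{l\equiv r}V_l(s+t)\Big)\Big].$$
This is a linear functional of $\Gamma(s+t)$, with norm bounded independently of $s$. With $x:=2^jt$ and $y:=2^lt$, termwise expansion gives
$$\varphi(t)-\varphi(0)-t\varphi'(0)=\operatorname{Re}\sum_{j\equiv l}U_j(s)V_l(s)R_{jl},$$
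where
$$R_{jl}=\begin{cases}(e^{-\mathrm ix}-1)(e^{\mathrm iy}-1)+(e^{-\mathrm ix}-1+\mathrm ix),&j<l,\\ 1+\mathrm iy-e^{\mathrm iy},&j\ge l.\end{cases}$$

Let $0<|t|\le\pi$. The terms with $j=l$ contribute $\sum_l2^{-3l/2}(1-\cos2^lt)$. Keeping only the index with $\pi/2<2^l|t|\le\pi$ shows that this is at least $(|t|/\pi)^{3/2}$.

For all $j,l$ we have $|R_{jl}|\le4\cdot2^{\min(j,l)}|t|\min(1,2^l|t|)$, and hence
$$|U_j(s)V_l(s)R_{jl}|\le4\cdot2^{-|j-l|/4}\,2^{-l/2}|t|\min(1,2^l|t|).$$
Since $\sum_l2^{-l/2}\min(1,2^l|t|)\le C|t|^{1/2}$, the terms with $j\equiv l$ and $j\ne l$ total at most $C2^{-Q/4}|t|^{3/2}$ in absolute value, with $C$ independent of $Q$. We may therefore fix an absolute constant $Q$ for which
$$\varphi(t)-\varphi(0)-t\varphi'(0)\ge|t|^{3/2}/12\qquad(|t|\le\pi).$$

On this interval $|t-\sin t|\le5(1-\cos t)$, so
$$\tilde\varphi(t):=\varphi(t)-\varphi(0)-\varphi'(0)\sin t+5|\varphi'(0)|(1-\cos t)\ge|\sin t|^{3/2}/12.$$
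By periodicity this holds for all $t$. Finally, $|\varphi'(0)|\le C$, and both $\sin t$ and $1-\cos t$ are real linear functionals of $e^{\mathrm i(s+t)}-e^{\mathrm is}$ of norm one. Thus $a\sin t+12b\tilde\varphi(t)$ has the required form. ∎

### 3.4 Proof of Theorem 3.1

Put $\eta:=\epsilon/12$ and $\mu:=15AW/\eta$, and take $\Phi$ from Lemma 3.1. It has at most $CA^2W^2/\epsilon^2$ rows. For $x\in X$ define
$$F(x):=\sqrt{1+\eta}\,\big(\Phi x,\ \sqrt\eta\,H(x)\big).$$
For $x,o\in X$, Property 1 gives
$$\|F(x)-F(o)\|^2\le(1+\eta)\big((1+\eta)^2+\eta\big)\|x-o\|^2\le(1+5\eta)\|x-o\|^2.\tag{3.4}$$

Given $o\in X$ and a unit vector $u$, take $K,p$ from the hypothesis, then $z,q$ from Property 2, and then $\nu$ from (3.1). Set
$$Z(o,u):=\frac1{\sqrt{1+\eta}}\Big(z,\ -\frac{\nu}{\mu\sqrt\eta}\Big).$$
Since $\|\nu\|/\mu\le\eta$, we have $\|Z(o,u)\|\le1$. For every $x\in X$,
$$\langle u,x-o\rangle-\langle Z(o,u),F(x)-F(o)\rangle=\frac{\langle\nu,H(x)-H(o)\rangle-\langle q,x-o\rangle}{\mu}\in\big[0,\ \eta\|x-o\|\big].\tag{3.5}$$
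The lower bound is (3.1), and the upper bound uses $\|\nu\|+\|q\|_S\le(A+9)W$. Taking $u=(o-x)/\|o-x\|$ in (3.5) shows that
$$\|F(x)-F(o)\|\ge\|x-o\|.\tag{3.6}$$

We now use the outer extension formula of [12, 16, 18]. On $X$, let $f:=(F,0)$. For $y\notin X$, choose a nearest point $o\in X$, write $y=o+ru$ with $r>0$ and $\|u\|=1$, and put
$$f(y):=\Big(F(o)+rZ,\ r\sqrt{1-\|Z\|^2}\Big),\qquad Z:=Z(o,u).$$
For $x\in X$, the difference $\|f(x)-f(y)\|^2-\|x-y\|^2$ equals
$$\big(\|F(x)-F(o)\|^2-\|x-o\|^2\big)+2r\big(\langle u,x-o\rangle-\langle Z,F(x)-F(o)\rangle\big).$$
By (3.4)–(3.6), it lies between $0$ and $5\eta\|x-o\|^2+2\eta r\|x-o\|$. Since $r\le\|x-y\|$ and $\|x-o\|\le2\|x-y\|$, it is at most $2\epsilon\|x-y\|^2$. Together with (3.4) and (3.6), this proves (1.1). The difference vanishes at $x=o$, so $f$ is exact. ∎

### 3.5 Proof of Theorem 3.2

Rescale so that $\tau=1$. Take $S$, $g_1,\dots,g_k$ and $\Gamma$ from Lemmas 3.3–3.5. Let $Y$ be a minimal 1-cover of $X$, and take $\psi$ and $\mathcal K:=\{K_y\}_{y\in Y}$ from Lemma 3.2. For a suitable $W\le CW_0$, the pair $(S,\mathcal K)$ is $W$-admissible and $\psi$ is $W$-Lipschitz. By Lemma 3.4(a), there is an absolute constant $L$ for which
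$$H(x):=\frac1L\Big(\frac{\psi(x)}W,\ \frac{\Gamma(\langle g_1,x\rangle)}{\sqrt k},\dots,\frac{\Gamma(\langle g_k,x\rangle)}{\sqrt k}\Big)$$
is 1-Lipschitz on $X$.

Fix $o\in X$ and choose $y\in Y$ with $\|y-o\|\le1$. We verify the hypothesis of Theorem 3.1 with $K=K_y$ and $p=0$. Let $q\in K_y$ satisfy $\|q\|_S\le9W$, and put
$$\chi(x):=\big(\langle q,x\rangle-\psi(x)\big)/W.$$
This function is 10-Lipschitz on $X$, and its maximum over $Y$ is attained at $y$. Hence
$$\chi(x)-\chi(o)\le20\qquad\forall x\in X.\tag{3.7}$$

To treat points near $o$, let $p_o$ be a subgradient of $\psi$ at $o$, and set $q':=(q-p_o)/W$. Then $\|q'\|_S\le10$ and $\chi(x)-\chi(o)\le\langle q',x-o\rangle$. The unit vectors of $T:=\operatorname{Tan}(X,o)$ belong to $S_X$, so Lemma 3.4(b) gives
$$\langle q',v\rangle\le20\operatorname{Av}|\langle g_i,v\rangle|\qquad\forall v\in T.$$
The set $T\cap\mathbb B^N$ is compact and convex. By the minimax theorem, there is a single $\zeta\in[-20,20]^k$ for which $q'':=q'-\operatorname{Av}\zeta_ig_i$ satisfies $\langle q'',v\rangle\le0$ for all $v\in T$. By Lemma 3.4(a), $\|q''\|_S\le50$.

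For $x\in X$, write $t:=\|x-o\|$ and $\theta_i:=\langle g_i,x-o\rangle$. If $t\le1$, Lemma 3.3 gives $\langle q'',x-o\rangle\le Ct^{3/2}$. Therefore
$$\chi(x)-\chi(o)\le\operatorname{Av}\zeta_i\theta_i+Ct^{3/2}\le\operatorname{Av}\zeta_i\sin\theta_i+80t^2+Ct^{3/2}.$$
If $t>1$, then (3.7) gives $\chi(x)-\chi(o)\le\operatorname{Av}\zeta_i\sin\theta_i+40$. By Lemma 3.4(c) and Jensen's inequality, $\min(t,1)^{3/2}\le C\operatorname{Av}|\sin\theta_i|^{3/2}$. So in both cases
$$\chi(x)-\chi(o)\le\operatorname{Av}\big(\zeta_i\sin\theta_i+C|\sin\theta_i|^{3/2}\big).$$

Apply Lemma 3.5 at each $s=\langle g_i,o\rangle$. It gives vectors $\nu_i$, independent of $x$ and of norm at most $C$, such that
$$\langle q,x-o\rangle\le\psi(x)-\psi(o)+W\operatorname{Av}\big\langle\nu_i,\ \Gamma(\langle g_i,x\rangle)-\Gamma(\langle g_i,o\rangle)\big\rangle\qquad\forall x\in X.$$
This is (3.1) with $\nu:=LW(1,\nu_1/\sqrt k,\dots,\nu_k/\sqrt k)$, and $\|\nu\|\le CW$.

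The map $H$ has $1+Dk\le CW_0^2$ coordinates, so Theorem 3.1 gives dimension at most $CW_0^2/\epsilon^2$. The summand $1$ in $W_0^2$ can be absorbed because $w(S_X)^2\ge2/\pi$. ∎

## 4 The Proof of Theorem 1.1

**Finite sets.** Apply Lemma 3.2 to $Y=X$. With $W:=2\sqrt{\ln n}$, the pair $(S_X,\{K_x\}_{x\in X})$ is $W$-admissible. For $H:=\psi/W$, $K:=K_o$, $p:=0$ and $\nu:=W$, inequality (3.1) is the definition of $K_o$. Theorem 3.1 applies, with only one nonlinear coordinate on $X$.

**Submanifolds.** By Theorems 3.2 and 2.2, it suffices to show that $\mathcal N(\mathcal M,\tau)\le\alpha_{\mathcal M}$.

The second fundamental form of $\mathcal M$ is bounded by $1/\tau$ (see [19, Proposition 6.1]), so its mean curvature vector has norm at most $d/\tau$. By the monotonicity formula [22, §17], an open ball of radius $r$ that is centered on $\mathcal M$ and misses $\partial\mathcal M$ contains volume at least $e^{-dr/\tau}\omega_dr^d$ of $\mathcal M$. For $r=\tau/4$ this is at least $\omega_d(\tau/6)^d$. The same estimate in dimension $d-1$ holds for each boundary component, trivially so if $d=1$, with $\omega_0=1$.

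A maximal $\tau$-separated subset of $\mathcal M$ is a $\tau$-cover, and the open balls of radius $\tau/2$ about its points are disjoint. Each of them contains a ball of radius $\tau/4$ that is either centered on $\partial\mathcal M$, or centered on $\mathcal M$ and disjoint from $\partial\mathcal M$. Therefore
$$\mathcal N(\mathcal M,\tau)\le\frac{V_{\mathcal M}}{\omega_d}\Big(\frac6\tau\Big)^d+\frac{V_{\partial\mathcal M}}{\omega_{d-1}}\Big(\frac6\tau\Big)^{d-1}\le\alpha_{\mathcal M}.$$

**Sparse vectors.** We use the usual subdifferential calculation for the $\ell_1$ norm (compare [5]). Let $\lambda:=\sqrt{2\ln(eN/s)}$. For each set $I$ of $s$ indices, let
$$K_I:=\{q:q_I=0,\ \|q\|_\infty\le\lambda\}.$$
For a standard normal variable $\xi$ we have $\mathbb E(|\xi|-\lambda)_+^2\le2e^{-\lambda^2/2}$, so $\delta(K_I)^2\le s+2Ne^{-\lambda^2/2}\le2s$. Also $\binom Ns\le e^{s\lambda^2/2}$, and $w(S_X)\le C\lambda\sqrt s$ because secants are $2s$-sparse. Thus $(S_X,\{K_I\})$ is $W$-admissible with $W=C\lambda\sqrt s$.

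The function $H(x):=\|x\|_1/\sqrt{2s}$ is 1-Lipschitz on $X$. Given $o\in X$, choose $I\supset\operatorname{supp}o$ and $p:=\lambda\operatorname{sgn}(o)$. Every $q\in p+K_I$ is a subgradient of $\lambda\|\cdot\|_1$ at $o$. Hence (3.1) holds with $\nu:=\lambda\sqrt{2s}$, and Theorem 3.1 applies. ∎

## 5 Lower Bounds for Exact Terminal Embeddings

### 5.1 Outer Extensions of Linear Maps Cannot Preserve All Nearest Neighbors

Every embedding in [12] is linear on $X$. The next result shows that on some training sets, no choice of matrix or objective function in [12, Algorithm 1] preserves all nearest neighbors while reducing the dimension.

**Theorem 5.1.** *There is a set $X\subset\mathbb R^N$ of $2N^2$ points with the following property. Let $f:\mathbb R^N\to\mathbb R^m$ satisfy (1.1) with $\epsilon\le1$ and agree on $X$ with a linear map $\Phi$. Suppose that $f(o)$ is a point of $f(X)$ nearest to $f(y)$ whenever $o$ is the unique point of $X$ nearest to $y$. Then $\operatorname{rank}\Phi=N$.*

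*Proof.* Let $\rho:=1/(100N)$ and $o_i:=10i\,e_1$ for $1\le i\le N$. Let $X$ consist of the points $o_i$, $o_i+e_i$, and $o_i\pm\rho e_j$ for $j\ne i$. By (1.1), $1\le\|\Phi e_j\|\le2$ for all $j$.

The point $y_i:=o_i+0.49e_i$ has unique nearest neighbor $o_i$. Put $z_i:=f(y_i)-f(o_i)$. For $j\ne i$ we have $\|z_i\|\le\|z_i\pm\rho\Phi e_j\|$, so $|\langle z_i,\Phi e_j\rangle|\le2\rho$. On the other hand, (1.1) gives
$$2\langle z_i,\Phi e_i\rangle=\|z_i\|^2+\|\Phi e_i\|^2-\|z_i-\Phi e_i\|^2\ge0.49^2+1-1.02^2>0.19.$$
The matrix $(\langle z_i,\Phi e_j\rangle)_{i,j}$ is strictly diagonally dominant, and so has rank $N$. ∎

### 5.2 Gaussian Width Alone Does Not Control the Exact Dimension

For fixed $\epsilon$, Euclidean balls show that the term $w(S_X)^2$ in Theorem 3.2 is needed. The covering term is needed too. The following set has ordinary terminal embeddings in dimension $O(\epsilon^{-2}\log N)$ by [12, Theorem 3.2], while exact ones require dimension proportional to $N$.

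**Theorem 5.2.** *There is a set $X\subset\mathbb R^N$ of $2^N$ points, with $w(S_X)\le\sqrt{2\ln(2N)}+1/4$, for which every exact terminal embedding with $\epsilon\le1$ has dimension $m\ge N/6$.*

*Proof.* Let $\rho:=1/(8\sqrt N)$ and
$$X:=\Big\{\sum_{j=1}^N\sigma_j\rho^je_j:\sigma\in\{0,1\}^N\Big\}.$$
Write $x^{(j)}$ for $x$ with its $j$th digit flipped. If $x'$ first differs from $x$ in digit $j$, then $\|x'-x^{(j)}\|\le2\rho^{j+1}$ and $\|x'-x\|\ge\rho^j$. Hence $\|g\|_{S_X}\le\|g\|_\infty+2\rho\|g\|$, which gives the width bound.

Let $f$ be exact. We may assume $m\le N$. Fix $x\in X$ with digits $\sigma$, and put $u:=\sum_j(2\sigma_j-1)e_j$. Then $\langle u,x'-x\rangle=-\|x'-x\|_1$ for $x'\in X$, so $x$ is the unique nearest neighbor of $x+ru$ for every $r>0$. By (1.2), $z_r:=(f(x+ru)-f(x))/r$ has norm $\sqrt N$. The lower bound in (1.1) gives
$$2r\langle z_r,f(x')-f(x)\rangle\le\|f(x')-f(x)\|^2-\|x'-x\|^2-2r\|x'-x\|_1.$$
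Letting $r\to\infty$ along a subsequence, we obtain a vector $z_x$ of norm $\sqrt N$ with
$$\langle z_x,f(x')-f(x)\rangle\le-\|x'-x\|_1\qquad\forall x'\in X.\tag{5.1}$$

Define
$$L_x:=\big\{h\in\mathbb R^m:\|h\|_\infty\le2,\ \ |\langle h,f(x^{(j)})-f(x)\rangle|\le4\rho^j\ \ \forall j\big\}.$$
This is an intersection of at most $2N$ symmetric slabs, each of Gaussian measure at least $0.95$. By Šidák's inequality [21], its measure is at least the product of theirs, so $\gamma(L_x)\ge0.9^N$.

If $h\in L_x$ and $x'$ first differs from $x$ in digit $j$, then
$$\langle h,f(x')-f(x)\rangle\le4\rho^j+2\sqrt N\cdot4\rho^{j+1}=5\rho^j.$$
By (5.1), every linear functional in $6z_x+L_x$ is therefore maximized over $f(X)$ only at $f(x)$. So the $2^N$ sets $6z_x+L_x$ are disjoint.

For $\|a\|=6\sqrt N$ we have $\|\xi-a\|^2\ge\|\xi\|^2/101-0.36N$. Consequently
$$1.8^N\le\sum_{x\in X}\int_{6z_x+L_x}\frac{e^{-\|\xi-6z_x\|^2/2}}{(2\pi)^{m/2}}\,d\xi\le e^{0.18N}\,101^{m/2}.$$
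Taking logarithms gives $m\ge N/6$. ∎

**Remark 5.1.** Both lower bounds pass to the $d$-dimensional manifold $X\times\mathbb S^d\subset\mathbb R^{N+d+1}$, by restricting $f$ to $\mathbb R^N\times\{\omega\}$ for some $\omega\in\mathbb S^d$. The width of the unit secants increases by at most $\sqrt{d+1}$.

**Remark 5.2.** Discontinuities at ties cannot be avoided in general. Suppose that $f$ is a continuous exact terminal embedding of $\{e_1,\dots,e_N\}$. Approaching the midpoint of $e_i$ and $e_j$ from either side shows that its image is at distance $1/\sqrt2$ from both $f(e_i)$ and $f(e_j)$. With (1.1), this forces $\|f(e_i)-f(e_j)\|=\sqrt2$ for all $i\ne j$, and hence $m\ge N-1$.
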